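\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\step}[1]{\par\noindent\textbf{Step~#1.}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Ultrametric Distortion Determines the Cost of a Universal Randomized Response up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For binary private data under $(0,\delta)$-differential privacy, one mechanism is optimal for every estimation and discrimination problem. We determine how far this property extends to larger finite data sets. Let each pair of private values have its own threshold on the variational distance, and let $R$ be the least factor of Fisher information that one fixed mechanism must lose against mechanisms designed for the family, in the worst case over distribution families. We prove that $R$ equals, within a factor of $136$, the distortion of embedding the thresholds into random ultrametrics. The same holds when all $f$-divergences are considered together. Moreover, $R=1$ exactly for ultrametric thresholds, and the worst case for $k$ private values is $\Theta(\log k)$. For $m$ YES/NO questions, each protected at level $\delta\le1/m$, we obtain $R=(m+1)/2$. For $k$ ordered values with neighbors protected at level $\delta\le1/(k-1)$, we obtain $R=\frac12\log_2k+O(1)$. Finally, we characterize the finite-output mechanisms that are optimal for all families under some pairwise privacy constraint. On three or more values, $(0,\delta)$-differential privacy is the only constraint on weighted error probabilities, common to all ordered pairs, that admits such a mechanism.
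\end{abstract}

\begin{IEEEkeywords}
randomized response, $(0,\delta)$-differential privacy, Fisher information, $f$-divergence, universal optimality, ultrametric
\end{IEEEkeywords}

\section{Introduction}\label{S1}
In a randomized response survey, an individual with private data $x\in\cX$ discloses a sample from a distribution $p_x$. The investigator often fixes the mechanism $(p_x)_{x\in\cX}$ without knowing the population distribution, or even which of its properties will be analyzed. It therefore matters whether one mechanism can serve every analysis.

Yoshida, Yung, and Hayashi \cite{YYH} studied $|\cX|=2$ under a constraint on the variational distance between $p_0$ and $p_1$. This is a universally composable (UC) security measure, and the constraint is $(0,\delta)$-differential privacy (DP). They showed that one mechanism maximizes the Fisher information at every parameter, and also every $f$-divergence. They proved the same for a weighted version of the constraint. They closed by conjecturing that for $|\cX|\ge3$ the optimal mechanism depends on the objective, and possibly on the true parameter.

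If all pairs of private values have the same threshold $\delta$, no such dependence occurs for the Fisher information or for $f$-divergences. A classical contraction inequality \cite{CKZ} shows that the \emph{erasure mechanism}, which discloses $x$ with probability $\delta$ and nothing otherwise, is optimal. However, a common threshold is a special choice once $|\cX|\ge3$. A survey with several questions may protect each answer separately, and a survey on age may protect neighboring ages more strongly than distant ones.

This paper treats arbitrary thresholds. We ask for the least factor $R$ such that one mechanism attains at least $1/R$ of the maximum Fisher information for every family. Asymptotically, this is the factor by which the number of respondents must grow when the mechanism cannot be adapted to the family. Our main result identifies $R$, for every choice of thresholds and up to an absolute constant, with the distortion of embedding into random ultrametrics. The main part is the lower bound, which constructs such an embedding from any mechanism that is good for all families. We also find $R$ exactly for several questions, and up to an additive constant for ordinal data; see Table~\ref{T1}.

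\begin{table}[t]
\caption{Loss factor of the best single mechanism}\label{T1}
\centering
\begin{tabular}{|c||c|c|}
\hline
 & Thresholds & Factor $R$\\
\hline\hline
\cite{YYH} & $|\cX|=2$ & $1$\\
\hline
From \cite{CKZ} & constant & $1$\\
\hline
 & ultrametric (and only then) & $1$\\
 & arbitrary & $\Theta(\text{distortion})$\\
This paper & worst case on $k$ values & $\Theta(\log k)$\\
 & $m$ questions, $m\delta\le1$ & $(m+1)/2$\\
 & ordinal, $(k-1)\delta\le1$ & $\frac12\log_2k+O(1)$\\
\hline
\end{tabular}
\end{table}

We then vary the privacy measure. We characterize the mechanisms that are optimal for all families under some pairwise constraint. It follows that the optimality in \cite{YYH} extends to $|\cX|\ge3$, with their weighted constraint on every ordered pair, only for the weight $1/2$.

Section~\ref{S2} formulates the problem and states the results on $R$. Sections~\ref{S3} and~\ref{S4} prove the general upper and lower bounds. Section~\ref{S5} treats the two examples, and Section~\ref{S6} treats other privacy measures. Section~\ref{S7} compares the results with earlier studies, and Section~\ref{S8} discusses their limits.

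\section{Universal estimation}\label{S2}
Let $\cX$ be finite with $|\cX|\ge2$. A \emph{mechanism} $M=(p_x)_{x\in\cX}$ consists of distributions on a finite set of any size. For $u\in\mathbb{R}^{\cX}$, put $uM:=\sum_xu_xp_x$. The symbols $\theta,\theta'$ denote distributions on $\cX$ with full support, and $v$ denotes a vector with $\sum_xv_x=0$. When a smooth family of population distributions passes through $\theta$ with derivative $v$, one response has the Fisher information
\begin{equation}
J_M(\theta,v):=\sum_y\frac{(vM)(y)^2}{(\theta M)(y)}.\label{eq:J}
\end{equation}
Outputs that never occur are omitted. For discrimination we use the $f$-divergence $D_f(p\|q):=\sum_yq(y)f(p(y)/q(y))$, where $f$ is convex on $(0,\infty)$ and $f(1)=0$.

Given thresholds $d(x,x')$, we call $M$ \emph{feasible} if
\begin{equation}
\tfrac12\|p_x-p_{x'}\|_1\le d(x,x')\quad(x,x'\in\cX).\label{eq:feas}
\end{equation}
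Positive thresholds can be replaced by their shortest-path distances, truncated at one, without changing \eqref{eq:feas}. Hence $d$ will always be a metric with $d\le1$.

\begin{definition}
Let $r\ge1$. A feasible mechanism $M$ is $r$-universal if
\[
J_N(\theta,v)\le rJ_M(\theta,v)
\]
for all feasible $N$ and all $\theta,v$. It is strongly $r$-universal if
\[
D_f(\theta N\|\theta'N)\le rD_f(\theta M\|\theta'M)
\]
for all feasible $N$ and all $f,\theta,\theta'$. The infima of the $r$ for which such mechanisms exist are denoted by $R(d)$ and $R^*(d)$, respectively.
\end{definition}

For $f(t)=(t-1)^2$ and small $s$, we have $D_f((\theta+sv)M\|\theta M)=s^2J_M(\theta,v)$. Thus $R(d)\le R^*(d)$.

A metric $\rho$ is an \emph{ultrametric} if $\rho(x,x'')\le\max\{\rho(x,x'),\rho(x',x'')\}$ for all $x,x',x''$. The \emph{ultrametric distortion} $U(d)$ \cite{Bartal} is the least $c$ for which a random ultrametric $\rho$ on $\cX$ satisfies
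\begin{equation}
\rho\ge d\ \text{ almost surely},\qquad\Ex\rho\le cd.\label{eq:U}
\end{equation}
We may truncate $\rho$ at one. By compactness and Carath\'eodory's theorem, the least $c$ is then attained by a $\rho$ with finitely many values.

\begin{theorem}\label{main}
Every metric $d\le1$ on a finite set satisfies
\[
R(d)\le R^*(d)\le U(d)\le136\,R(d).
\]
Moreover, $R(d)=1$ if and only if $d$ is an ultrametric.
\end{theorem}

In particular, serving all $f$-divergences costs at most a constant factor more than serving the Fisher information alone. In the two examples of Section~\ref{S1}, we obtain sharp constants.

\begin{theorem}\label{ex}
Let $0<\delta\le1$.
\begin{itemize}
\item[(i)] Let $\cX=\{0,1\}^m$ and $d(x,x')=\min\{1,\delta|x-x'|\}$, where $|x-x'|$ is the Hamming distance. Then
\[
R(d)=R^*(d)=U(d)=\frac1m\sum_{j=1}^m\min\{j,1/\delta\}.
\]
This value is $(m+1)/2$ when $m\delta\le1$.
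\item[(ii)] Let $\cX=\{1,\ldots,k\}$ and $d(x,x')=\delta|x-x'|$, where $(k-1)\delta\le1$. Then
\[
\tfrac12\log_2k-2\le R(d)\le R^*(d)\le\tfrac12\log_2k+5.
\]
\end{itemize}
\end{theorem}

In (i) with $m\delta\le1$, an optimal mechanism chooses each size $s=1,\ldots,m$ with probability $2\delta/(m+1)$ and answers a uniformly random set of $s$ questions truthfully. With the remaining probability it answers none. The case $m=1$ is the unweighted mechanism of \cite{YYH}. In (ii), our mechanism discloses an interval of random length that contains $x$.

Fakcharoenphol, Rao, and Talwar \cite{FRT} proved $U(d)=O(\log k)$ for every metric on $k$ points. Together with Theorems~\ref{main} and~\ref{ex}(ii), this gives the following.

\begin{corollary}
The suprema of $R(d)$ and $R^*(d)$ over all thresholds on $k$ private values are $\Theta(\log k)$.
\end{corollary}

\section{Optimization with ultrametric thresholds}\label{S3}
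To handle all objectives together, we use the set of acceptance probabilities of tests,
\[
Z(M):=\Bigl\{x\mapsto\sum_yc_yp_x(y)\ \Big|\ 0\le c_y\le1\Bigr\}\subset\mathbb{R}^{\cX}.
\]
With $t_+:=\max\{t,0\}$, its support function is
\[
H_M(u):=\max_{\phi\in Z(M)}u\cdot\phi=\sum_y\bigl((uM)(y)\bigr)_+.
\]
Let $L(d)$ be the set of $\phi:\cX\to[0,1]$ with $|\phi(x)-\phi(x')|\le d(x,x')$. Every feasible $N$ satisfies $Z(N)\subset L(d)$.

\begin{lemma}\label{tests}
If $H_N\le rH_M$, then $D_f(\theta N\|\theta'N)\le rD_f(\theta M\|\theta'M)$ for all $f,\theta,\theta'$. In particular, a feasible $M$ is strongly $r$-universal if $u\cdot\phi\le rH_M(u)$ for all $u\in\mathbb{R}^{\cX}$ and $\phi\in L(d)$.
\end{lemma}
\begin{proof}
Let $f'$ be the right derivative of $f$, so that $df'$ is a non-negative measure. Substituting
\begin{align*}
f(t)={}&f'(1)(t-1)+\int_{(1,\infty)}(t-\gamma)_+\,df'(\gamma)\\
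&+\int_{(0,1]}(\gamma-t)_+\,df'(\gamma)
\end{align*}
into $D_f(\theta M\|\theta'M)$ gives the standard representation
\[
\int_{(1,\infty)}\!H_M(\theta-\gamma\theta')\,df'(\gamma)+\int_{(0,1]}\!H_M(\gamma\theta'-\theta)\,df'(\gamma).
\]
The claim follows by comparing the integrands.
\end{proof}

For an ultrametric $\rho\le1$, the \emph{nested erasure mechanism} $E_\rho$ draws $T$ uniformly from $(0,1)$ and discloses the ball $\{z\mid\rho(x,z)\le T\}$ as a set. The balls around $x$ and $x'$ coincide when $T\ge\rho(x,x')$, so $E_\rho$ is feasible for $\rho$.

\begin{lemma}\label{nested}
Every ultrametric $\rho\le1$ satisfies $Z(E_\rho)=L(\rho)$.
\end{lemma}
\begin{proof}
Any two balls are nested or disjoint. For a ball $B\ne\cX$, let $B^+$ be the smallest strictly larger ball, and put formally $\diam\cX^+:=1$. Every $x\in B$ discloses $B$ with probability $\diam B^+-\diam B$. Given $\phi\in L(\rho)$, define $\psi(\cX^+):=0$ and
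\[
\psi(B):=\max_{B'\supset B}\Bigl(\max_{z\in B'}\phi(z)-\diam B'\Bigr)_+,
\]
where $B'$ ranges over the balls containing $B$, including $B$. The Lipschitz condition gives $\psi(\{x\})=\phi(x)$. Since the maximum of $\phi$ grows with the ball and is at most one,
\[
0\le\psi(B)-\psi(B^+)\le\diam B^+-\diam B.
\]
Hence the telescoping sum $\phi(x)=\sum_{B\ni x}\{\psi(B)-\psi(B^+)\}$ shows $\phi\in Z(E_\rho)$. The other inclusion follows from feasibility.
\end{proof}

Now take $\rho\le1$ with finitely many values satisfying \eqref{eq:U} for $c=U(d)$. Let $M$ draw $\rho$ and disclose it together with the output of $E_{\rho/c}$. This mechanism is feasible because $\Ex\rho/c\le d$. If $\phi\in L(d)$, then $\phi/c\in L(\rho/c)=Z(E_{\rho/c})$ for every value of $\rho$, and hence $\phi/c\in Z(M)$. Lemma~\ref{tests} yields
\begin{equation}
R^*(d)\le U(d).\label{eq:upper}
\end{equation}

\section{Lower bound for general thresholds}\label{S4}
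We first show that a universal mechanism must often rule out all values far from the true one. Put $d(x,A):=\min_{z\in A}d(x,z)$.

\begin{lemma}\label{list}
Suppose that an $r$-universal mechanism exists. Then there is a measure $\mu$ on the non-empty subsets $S$ of $\cX$ such that $q_x(S):=\mu(S)\mathbf{1}[x\in S]$ is a distribution for every $x$, and
\begin{gather}
\tfrac12\|q_x-q_{x'}\|_1=\mu\{S\mid x\in S,\ x'\notin S\}\le d(x,x'),\label{eq:cut}\\
q_x\{S\mid S\cap A=\emptyset\}\ge d(x,A)/r\label{eq:avoid}
\end{gather}
for all $x,x'$ and all non-empty $A\not\ni x$.
\end{lemma}
\begin{proof}
Fix $x$, $A$, and $a\in A$. Let $\theta_\epsilon$ put mass $\epsilon$ on $x$, mass $\epsilon^2$ on each point outside $A\cup\{x\}$, and the rest uniformly on $A$. Let $v$ be $1$ at $x$, $-1$ at $a$, and zero elsewhere. For any mechanism $M=(p_z)$, let $Y_A$ be the set of outputs $y$ with $p_z(y)=0$ for all $z\in A$. The terms of \eqref{eq:J} outside $Y_A$ stay bounded as $\epsilon\to0$. A non-zero term in $Y_A$ equals $p_x(y)^2/(\epsilon p_x(y)+O(\epsilon^2))$. Therefore,
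\[
\lim_{\epsilon\to0}\epsilon J_M(\theta_\epsilon,v)=p_x(Y_A).
\]
The binary mechanism that discloses $1$ with probability $d(z,A)$ on input $z$ is feasible, and its limit is at least $d(x,A)$. Thus an $r$-universal $M$ has $p_x(Y_A)\ge d(x,A)/r$.

For this $M$, let $\mu_y(S)$ be the Lebesgue measure of the set of $t>0$ with $\{z\mid p_z(y)>t\}=S$, and put $\mu:=\sum_y\mu_y$. The sets containing $x$ have $\mu_y$-mass $p_x(y)$. Those containing $x$ but not $x'$ have $\mu_y$-mass $(p_x(y)-p_{x'}(y))_+$. Summing over $y$ shows that $q_x$ is a distribution and proves \eqref{eq:cut}. For $y\in Y_A$, every set charged by $\mu_y$ avoids $A$, which proves \eqref{eq:avoid}.
\end{proof}

Next we build a random ultrametric from $\mu$. At a single scale $t$, each $x$ could choose a set of diameter less than $t$ according to $q_x$. However, the small sets would then be reused at every larger scale, and the bound would grow with the number of scales. The following lemma divides the mass among the scales with a stability constant that does not depend on their number. We write $|\pi|$ for the total mass of a measure $\pi$.

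\begin{lemma}\label{alloc}
Let $t_j=4^jt_0>0$. To each sequence $(\alpha_j)_{0\le j<n}$ of measures on a finite set with $\sum_{i\le j}|\alpha_i|\ge t_j$ for all $j$, one can assign measures $(\beta_j)_{0\le j<n}$ such that
\begin{equation}
\beta_j\le\sum_{i\le j}\alpha_i,\qquad|\beta_j|\ge\frac{t_j}{2\sqrt2},\label{eq:mass}
\end{equation}
and such that any two sequences satisfy
\begin{equation}
\sum_j\|\beta_j-\beta'_j\|_1\le3\sum_j\|\alpha_j-\alpha'_j\|_1.\label{eq:stable}
\end{equation}
\end{lemma}
\begin{proof}
For a measure $\pi$ with $|\pi|\ge t_j/2$, put
\[
g:=\tfrac12\sqrt{t_j/|\pi|}<1,\quad F_j(\pi):=g\pi,\quad G_j(\pi):=(1-g)\pi.
\]
Starting from $\pi_0:=\alpha_0$, define
\[
\beta_j:=F_j(\pi_j),\qquad\pi_{j+1}:=G_j(\pi_j)+\alpha_{j+1}.
\]
Thus $\pi_j$ is the mass still available at scale $j$.

\step{1} We check that the recursion is well defined and prove \eqref{eq:mass}. Put $A_j:=\sum_{i\le j}|\alpha_i|\ge t_j$. If $\beta_0,\ldots,\beta_{j-1}$ are defined, then for $i<j$,
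\[
|\beta_i|=\tfrac12\sqrt{t_i|\pi_i|}\le\tfrac12\,2^{i-j}\sqrt{t_jA_j}\le2^{i-j}A_j/2.
\]
Hence $|\pi_j|=A_j-\sum_{i<j}|\beta_i|\ge A_j/2\ge t_j/2$. So $\beta_j$ is defined and $|\beta_j|\ge t_j/(2\sqrt2)$. Also, $\beta_j\le\pi_j\le\sum_{i\le j}\alpha_i$.

\step{2} We show that $G_j$ contracts enough to pay for the change in $F_j$. The derivatives at $\pi$ in a direction $\xi$, whose entries sum to $\bar\xi$, are
\[
\dot F_j=g\xi-\frac{g\bar\xi}{2}\frac{\pi}{|\pi|},\qquad
\dot G_j=(1-g)\xi+\frac{g\bar\xi}{2}\frac{\pi}{|\pi|}.
\]
Their $l^1$-norms are at most $(3g/2)\|\xi\|_1$ and $(1-g/2)\|\xi\|_1$, respectively. Thus $\|\dot F_j\|_1+3\|\dot G_j\|_1\le3\|\xi\|_1$. The domain is convex, so integration along a segment gives
\[
\|F_j(\pi)-F_j(\pi')\|_1+3\|G_j(\pi)-G_j(\pi')\|_1\le3\|\pi-\pi'\|_1.
\]

\step{3} Put $\Delta_j:=\|G_j(\pi_j)-G_j(\pi'_j)\|_1$ and $\Delta_{-1}:=0$. Step~2 and the recursion imply
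\[
\|\beta_j-\beta'_j\|_1+3\Delta_j\le3\Delta_{j-1}+3\|\alpha_j-\alpha'_j\|_1.
\]
Summing over $j$ proves \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The first two inequalities have been shown. Suppose that an $r$-universal mechanism exists, and take $\mu$ and $q_x$ from Lemma~\ref{list}. Diameters now refer to $d$.

\step{1} We divide $q_x$ among the scales. For $0<t\le1$,
\begin{equation}
2r\,q_x\{S\mid\diam S<t\}\ge t.\label{eq:small}
\end{equation}
This follows from \eqref{eq:avoid} with $A=\{z\mid d(x,z)\ge t/2\}$ if this set is non-empty. Otherwise every $S$ has diameter less than $t$.

Put $t_j:=4^{j-n}$ for $0\le j\le n$, where $n\ge1$ is so large that $t_0$ is at most the least positive distance. Put $t_{-1}:=0$. For $0\le j<n$, let $\alpha_j^x$ be the restriction of $2rq_x$ to $\{S\mid t_{j-1}\le\diam S<t_j\}$. By \eqref{eq:small}, Lemma~\ref{alloc} applies and gives measures $\beta_j^x\le2rq_x$. Every set charged by $\beta_j^x$ contains $x$ and has diameter less than $t_j$. By \eqref{eq:cut} and \eqref{eq:stable},
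\begin{equation}
\sum_j\|\beta_j^x-\beta_j^{x'}\|_1\le6r\|q_x-q_{x'}\|_1\le12r\,d(x,x').\label{eq:sum}
\end{equation}

\step{2} We apply correlated sampling \cite{KT} at each scale $j$. Draw independent pairs $(S_l,s_l)$, $l\ge1$, uniformly from $(2^{\cX}\setminus\{\emptyset\})\times[0,2r]$. Let $\ell_j(x)$ be the first $S_l$ with $s_l<\beta_j^x(S_l)$. The labels of $x$ and $x'$ agree if the first pair accepted by either is accepted by both. Hence \eqref{eq:mass} gives
\begin{align*}
\Pr[\ell_j(x)\ne\ell_j(x')]
&\le\frac{\|\beta_j^x-\beta_j^{x'}\|_1}{\sum_S\max\{\beta_j^x(S),\beta_j^{x'}(S)\}}\\
&\le\frac{2\sqrt2}{t_j}\|\beta_j^x-\beta_j^{x'}\|_1.
\end{align*}

\step{3} Define
\[
\rho(x,x'):=\max_{0\le j<n}t_{j+1}\mathbf{1}[\ell_j(x)\ne\ell_j(x')].
\]
Each term satisfies the ultrametric inequality and $\ell_0(x)=\{x\}$, so $\rho$ is an ultrametric. If $\rho(x,x')=t_j$ with $j<n$, then $x$ and $x'$ lie in their common label at scale $j$, and so $d(x,x')<t_j$. Since $t_n=1$, we have $\rho\ge d$ in all cases. Bounding the maximum by the sum and using \eqref{eq:sum}, we obtain
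\[
\Ex\rho(x,x')\le8\sqrt2\cdot12r\,d(x,x')\le136r\,d(x,x').
\]
Therefore $U(d)\le136R(d)$.

\step{4} If $d$ is an ultrametric, then $U(d)=1$ and hence $R(d)=1$. Otherwise there are $x_1,x_2,x_3$ whose distances satisfy $d_{13}>\max\{d_{12},d_{23}\}$. Consider the sets that contain $x_1$ but not $x_3$, and the sets that contain $x_2$ but neither $x_1$ nor $x_3$. These two families are disjoint. Each of their members contains $x_1$ but not $x_2$, or $x_2$ but not $x_3$. Thus \eqref{eq:cut} and \eqref{eq:avoid} give
\[
r\ge\frac{d_{13}+\min\{d_{12},d_{23}\}}{d_{12}+d_{23}}>1.
\]
This bound depends only on $d$, so $R(d)>1$.
\end{proof}

\section{Several questions and ordinal data}\label{S5}
For the sharp lower bounds, we use Lemma~\ref{list} directly.

\begin{proof}[Proof of Theorem~\ref{ex}(i)]
Let $c\ge1$ be the claimed value.

\step{1} Draw a uniform permutation $\sigma$ of $\{1,\ldots,m\}$. For $x\ne x'$, put
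\[
\rho(x,x'):=\min\bigl\{1,\ \delta\max\{\sigma(i)\mid x_i\ne x'_i\}\bigr\}.
\]
This is an ultrametric with $\rho\ge d$. When $|x-x'|=1$, we have $\Ex\rho(x,x')=c\delta$. The triangle inequality gives $\Ex\rho(x,x')\le\min\{1,c\delta|x-x'|\}\le cd(x,x')$ in general. Hence $U(d)\le c$.

\step{2} Suppose that an $r$-universal mechanism exists. Draw $X^0$ uniformly from $\{0,1\}^m$, and draw $S$ from $q_{X^0}$. Given $S$, the point $X^0$ is uniform on $S$. For $i=1,\ldots,m$, obtain $X^i$ from $X^{i-1}$ by flipping the $i$-th bit if the result lies in $S$, and by doing nothing otherwise. Each step is an involution of $S$, so all the pairs $(X^i,S)$ have the same distribution. By \eqref{eq:cut}, each step does nothing with probability at most $\delta$. Thus $h:=|X^0-X^m|$ satisfies $\Ex[m-h]\le m\delta$.

On the other hand, $X^m\in S$. For $1\le j\le m$, applying \eqref{eq:avoid} to $A=\{z\mid|X^0-z|\ge j\}$ gives $\Pr[h<j]\ge\min\{1,j\delta\}/r$. Therefore,
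\[
m\delta\ge\Ex[m-h]=\sum_{j=1}^m\Pr[h<j]\ge\frac{cm\delta}{r}.
\]
Hence $R(d)\ge c$, and Theorem~\ref{main} completes the proof.
\end{proof}

For ordinal data, we need an inequality on intervals of integers. Put $b_1:=1$ and $b_l:=\frac12\log_2\frac{l}{l-1}$ for $l\ge2$. This sequence is decreasing and satisfies $lb_l\le1$. Moreover, for $K\ge1$ and $n\ge2$,
\begin{equation}
\sum_{l=1}^Kb_l=1+\frac12\log_2K,\qquad\sum_{l=n}^{2n-2}b_l=\frac12.\label{eq:b}
\end{equation}

\begin{lemma}\label{interval}
Let $\psi:\mathbb{Z}\to[0,\infty)$ satisfy $|\psi(x+1)-\psi(x)|\le1$ and vanish outside a finite interval $W$. Then every $u\in\mathbb{R}^W$ satisfies
\[
\sum_{x\in W}u_x\psi(x)\le\sum_{I}b_{|I|}\Bigl(\sum_{x\in I}u_x\Bigr)_+,
\]
where $I$ ranges over the non-empty subintervals of $W$.
\end{lemma}
\begin{proof}
Let $W=\{1,\ldots,K\}$. Passing to partial sums of $u$, it suffices to show, for every real sequence $V_0,\ldots,V_K$, that
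\begin{equation}
\sum_{x=1}^K(V_x-V_{x-1})\psi(x)\le\sum_{i<j}b_{j-i}(V_j-V_i)_+.\label{eq:word}
\end{equation}
Each side is the integral over $s\in\mathbb{R}$ of the same expression for the sequence $\mathbf{1}[V_i>s]$. So we may assume that $V$ is a binary word. Read $0$ as an opening bracket and $1$ as a closing bracket, and let $P$ be the number of matched pairs. Matched pairs do not cross, no unmatched letter lies inside a matched pair, and every unmatched $1$ precedes every unmatched $0$.

\step{1} The left-hand side of \eqref{eq:word} is at most $P$. Let $V'$ be $1$ up to the last unmatched $1$, if there is one, and $0$ elsewhere. Since $V'$ is non-increasing, its left-hand side is at most zero. The words $V$ and $V'$ differ in one letter of each matched pair and nowhere else. Changing the $i$-th letter changes the left-hand side by $|\psi(i)-\psi(i+1)|\le1$ in absolute value.

\step{2} The right-hand side is at least $P$. It is the sum of $b_{j-i}$ over the pairs $i<j$ with $V_i=0$ and $V_j=1$. Consider a matched pair $(i,j)$ with $j-i=2n-1$. If $n=1$, assign to it its own term $b_1=1$. If $n\ge2$, there are $n-1$ ones and $n-1$ zeros strictly between $i$ and $j$. Assign to it the terms $(i,j')$ for these ones $j'$, and the terms $(i',j)$ for these zeros $i'$. In each group the distances are distinct and at most $2n-2$, so each group contributes at least $1/2$ by \eqref{eq:b}. A term can be assigned only to a matched pair that has one of its ends as an end and encloses the other end. Since matched pairs do not cross, no term is assigned twice.
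\end{proof}

\begin{proof}[Proof of Theorem~\ref{ex}(ii)]
We begin with the upper bound.

\step{1} Put $r:=\frac12\log_2k+5$. On input $x$, let $M$ disclose each interval $I\subset\mathbb{Z}$ with $x\in I$ and $|I|\le2k$ with probability $\delta b_{|I|}/r$, and an erasure symbol otherwise. The intervals have total probability $(\delta/r)\sum_{l\le2k}lb_l\le2k\delta/r\le4/r$, independently of $x$. Thus the erasure symbol has probability at least $1/r$. The variational distance between neighboring inputs is $(\delta/r)\sum_{l\le2k}b_l\le\delta$, so $M$ is feasible. Extending $u\in\mathbb{R}^{\cX}$ by zero, we have
\begin{equation}
rH_M(u)\ge\Bigl(\sum_xu_x\Bigr)_++\delta\sum_{|I|\le2k}b_{|I|}\Bigl(\sum_{x\in I}u_x\Bigr)_+.\label{eq:HM}
\end{equation}

Let $\phi\in L(d)$ take its minimum at $x_0$, and write $\phi=\phi(x_0)+\delta\psi$. Extend $\psi$ to $\mathbb{Z}$ by $\psi(1-i):=(\psi(1)-i)_+$ and $\psi(k+i):=(\psi(k)-i)_+$ for $i\ge1$. Since $\psi(1)\le x_0-1$ and $\psi(k)\le k-x_0$, the extension vanishes outside an interval of at most $2k$ points. Lemma~\ref{interval}, \eqref{eq:HM}, and $0\le\phi(x_0)\le1$ give $u\cdot\phi\le rH_M(u)$. By Lemma~\ref{tests}, $R^*(d)\le r$.

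\step{2} For the lower bound, let $r$ be any number for which an $r$-universal mechanism exists. For an interval $I\subset\{1,\ldots,k-1\}$, let $\lambda(I)$ be the $\mu$-mass of the sets $S$ in which $I$ is a maximal run of consecutive integers. Grouping the intervals by their right ends and using \eqref{eq:cut}, we get $\sum_I\lambda(I)\le(k-1)\delta$.

Let $1\le n\le k/2$ and $n<x\le k-n$. By \eqref{eq:avoid} with $A=\{x-n,x+n\}$, the intervals with $x\in I\subset(x-n,x+n)$ have $\lambda$-mass at least $n\delta/r$. An interval of $l$ points qualifies for at most $g_l(n)$ values of $x$, where $g_l(t):=\min\{l,(2t-l)_+\}$. Summing over $x$ gives
\begin{equation}
(k-2n)n\delta/r\le\sum_I\lambda(I)g_{|I|}(n).\label{eq:runs}
\end{equation}
Since $g_l$ is non-decreasing,
\[
\sum_{n\ge1}\frac{g_l(n)}{n(n+1)}\le\int_0^\infty\frac{g_l(t)}{t^2}\,dt=2\ln2
\]
for every $l$. Dividing \eqref{eq:runs} by $n(n+1)$ and summing over $n$, we obtain
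\[
(2\ln2)\,rk\ge\sum_{1\le n\le k/2}\frac{k-2n}{n+1}\ge k\Bigl(\ln\frac k2-2\Bigr).
\]
Hence $r\ge\frac12\log_2k-\frac12-\frac1{\ln2}\ge\frac12\log_2k-2$.
\end{proof}

\begin{remark*}
The constant $136$ in Theorem~\ref{main} cannot be replaced by a number less than $2$. In case (ii), let $s_k$ be the minimum of $\sum_{x<k}\rho(x,x+1)/\delta$ over ultrametrics $\rho\ge d$, with $s_1=0$. The largest term is at least $k-1$. Splitting there gives $s_k\ge k-1+s_i+s_{k-i}$ for some $1\le i<k$, much as in \cite{Dasgupta}. By induction, $s_k\ge k\log_2k-(k-1)$, and hence $U(d)\ge\log_2k-1$.
\end{remark*}

\section{Dependence on privacy measure}\label{S6}
We now ask whether other privacy measures admit a mechanism that is optimal for all families. A \emph{pairwise constraint} specifies, for each ordered pair $x\ne x'$, a class of allowed pairs $(p_x,p_{x'})$ that is closed under applying a common channel to both distributions. Mechanisms that satisfy it are called \emph{admissible}. Examples are \eqref{eq:feas}, $(\epsilon,\delta)$-DP, and bounds on any $f$-divergence between $p_x$ and $p_{x'}$.

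\begin{theorem}\label{rays}
For a mechanism $M=(p_x)$ with finitely many outputs, the following are equivalent.
\begin{itemize}
\item[(a)] Under some pairwise constraint, $M$ is admissible and maximizes the Fisher information for all $\theta,v$.
\item[(b)] Under some pairwise constraint, $M$ is admissible and maximizes the $f$-divergence for all $f,\theta,\theta'$.
\item[(c)] For any two outputs $y,y'$, the points $(p_x(y),p_x(y'))$, $x\in\cX$, lie on at most two rays from the origin.
\end{itemize}
\end{theorem}

Condition (c) is automatic for $|\cX|=2$, but it is very restrictive for $|\cX|\ge3$. To illustrate this, consider the minimum weighted error probability used in \cite{YYH},
\[
e_w(p,q):=\sum_y\min\{(1-w)p(y),\,wq(y)\}.
\]

\begin{corollary}\label{only}
Let $|\cX|\ge3$ and $\mathcal{W}\subset(0,1)$. Impose $e_w(p_x,p_{x'})\ge a_w$ for all $w\in\mathcal{W}$ and all ordered pairs $x\ne x'$. Some admissible mechanism maximizes the Fisher information for all $\theta,v$ if and only if this constraint is equivalent to $(0,\delta)$-DP for some $\delta\in[0,1]$.
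\end{corollary}

A single weight $w\ne1/2$ with $0<a_w\le\min\{w,1-w\}$ gives exactly $(\epsilon,\delta)$-DP, with $\epsilon=|\ln(w/(1-w))|>0$ and $\delta=1-a_w/\min\{w,1-w\}<1$. This constraint allows an erasure mechanism only up to disclosure probability $\delta$, although it allows variational distances larger than $\delta$. Hence it is not equivalent to any $(0,\delta')$-DP, and its optimal mechanism must depend on the family.

\begin{proof}[Proof of Corollary~\ref{only}]
The ``if'' part follows from Lemmas~\ref{tests} and~\ref{nested}, the case $\delta=0$ being trivial. Conversely, let $M$ be a maximizer. We call $(p_x(y))_{x\in\cX}$ the \emph{column} of the output $y$.

\step{1} We show that an erasure mechanism is a maximizer. Permuting the inputs of $M$ gives another maximizer. So does drawing a uniform permutation and disclosing it, since $e_w$ and $J$ are then averaged. Thus we may assume that the set of columns is invariant under permutations of $\cX$.

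Let $g$ be a column with $g_{x_1}>g_{x_2}$, and compare it with the column obtained by exchanging $x_1$ and $x_2$. These two inputs give two distinct rays, neither of which is the diagonal. By (c), $g$ vanishes at all other inputs. Repeating the argument with $x_1$ and a third input gives $g_{x_2}=0$. So every column is constant or has a single non-zero entry. Let $1-\delta$ be the total probability of the constant columns. Then
\[
J_M(\theta,v)=\delta\sum_x\frac{v_x^2}{\theta_x},\qquad a_w\le(1-\delta)\min\{w,1-w\}.
\]
Since $e_w(p,q)\ge\min\{w,1-w\}(1-\frac12\|p-q\|_1)$, every $(0,\delta)$-DP mechanism is admissible.

\step{2} Suppose that an admissible mechanism has a pair $(p,q)$ at variational distance $\delta'>\delta$. Both orders of the pair are constrained and $e_w$ is concave in $w$. Hence
\[
a_w\le\tfrac12\{e_w(p,q)+e_{1-w}(p,q)\}\le e_{1/2}(p,q)=\frac{1-\delta'}2=:b.
\]
The distributions $[\delta,1-\delta-b,b,0]$ and $[0,b,1-\delta-b,\delta]$ have, in either order,
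\[
e_w=\min\{(1-\delta)w,\ (1-\delta)(1-w),\ b\}\ge a_w.
\]
So the mechanism $N$ that uses the first for one input $x_0$ and the second for all other inputs is admissible. Let $P$ be the point mass at $x_0$, and let $Q$ be uniform on the other inputs. For $\theta=(P+Q)/2$ and $v=P-Q$,
\[
J_N(\theta,v)=4\delta+\frac{4(\delta'-\delta)^2}{1-\delta}>4\delta=J_M(\theta,v).
\]
This is a contradiction, so every admissible mechanism is $(0,\delta)$-DP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rays}]
The choice $f(t)=(t-1)^2$ shows that (b) implies (a).

\step{1} We show that (a) implies (c). Suppose that the columns $g,h$ of two outputs $y,y'$ violate (c). Put $s:=g+h$ and $t_x:=h_x/s_x$, with $t_x:=0$ if $s_x=0$. Three inputs in the support of $s$ have distinct values of $t_x$; let $c$ be the middle value. Define $N$ by replacing $g,h$ with $s-\tilde h,\tilde h$, where $\tilde h_x:=s_x\min\{t_x,c\}$.

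For any two inputs with $t_x\le t_{x'}$, some affine map of $[0,1]$ into itself agrees with $\min\{t,c\}$ at $t_x$ and $t_{x'}$. We can take the identity if $t_{x'}\le c$, the constant $c$ if $t_x\ge c$, and a contraction toward $t_x$ otherwise. Such a map is a channel on $\{y,y'\}$. Thus each pair in $N$ is obtained from the corresponding pair in $M$ by a channel, and $N$ is admissible.

The function $\min\{t,c\}$ is not affine on the three chosen values, so $\tilde h$ is not in the span of $g$ and $h$. Choose $u$ orthogonal to $g$ and $h$ but not to $\tilde h$. Using formula \eqref{eq:J} for arbitrary vectors, we have $J_N(\theta,u)>J_M(\theta,u)$. Put $\bar u:=\sum_xu_x$ and $v:=u-\bar u\theta$. Every mechanism satisfies $J(\theta,v)=J(\theta,u)-\bar u^2$. Hence $J_N(\theta,v)>J_M(\theta,v)$, contrary to (a).

\step{2} Assume (c). We show that the span of any set of columns has a basis with disjoint supports. The supports of two columns are nested or disjoint, since otherwise both axes and a third ray would occur. It therefore suffices to treat a set in which the support $T$ of one column $g$ contains all the other supports.

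Fix $x_0\in T$. For another column $h$ in the set, the ratio $h/g$ takes at most two values on $T$. Let $S_h$ be the subset of $T$ where it differs from its value at $x_0$. Then $g,h$ and $g,g\mathbf{1}_{S_h}$ have the same span. Any two sets $S_h,S_{h'}$ are nested or disjoint. Indeed, otherwise $(h/g,h'/g)$ would take all four values in a set $\{\alpha,\beta\}\times\{\alpha',\beta'\}$ with $0\le\alpha<\beta$ and $0\le\alpha'<\beta'$. The points $(\beta,\alpha')$, $(\beta,\beta')$, $(\alpha,\beta')$ would then lie on three rays. From each member of the family consisting of $T$ and the sets $S_h$, remove all strictly smaller members that it contains. The non-empty remainders $C$ are disjoint, and the vectors $g\mathbf{1}_C$ form the required basis.

\step{3} We deduce (b). By Step~2, any subspace spanned by columns is defined by linear equations that each involve at most two coordinates. The polytope $Z(M)$ is the sum of the segments from the origin to the columns. Each of its facets is therefore parallel to a hyperplane of $\operatorname{span}Z(M)$ that is spanned by columns. Some two-coordinate equation of this hyperplane does not hold on all of $\operatorname{span}Z(M)$, and that equation gives the direction of the facet inequality. Hence $Z(M)$ is defined by linear inequalities that each involve at most two coordinates.

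Now allow, for $x\ne x'$, exactly the pairs obtained from $(p_x,p_{x'})$ by a channel. If $N$ is admissible and $\phi\in Z(N)$, then on any two coordinates $\phi$ agrees with an element of $Z(M)$. Thus $\phi\in Z(M)$. So $H_N\le H_M$, and Lemma~\ref{tests} proves (b).
\end{proof}

\section{Related work}\label{S7}
The closest study is \cite{YYH}, which solves the binary case. Kairouz, Oh, and Viswanath \cite{KOV} optimized a given sublinear objective under $(\epsilon,0)$-DP. For binary data they also gave a dominating $(\epsilon,\delta)$-DP mechanism with four outputs, whose form we used in the proof of Corollary~\ref{only}. The variational distance was studied as a privacy measure in \cite{BD,GI}. Its pair-dependent form \eqref{eq:feas} is the Lipschitz condition of Dwork et al.\ \cite{DHPRZ}.

For a constant threshold, the optimality of erasure is not new. It follows from the inequality $D_f(\theta N\|\theta'N)\le\delta D_f(\theta\|\theta')$ \cite{CKZ}; see \cite{PW} for the comparison with erasure channels. Makur and Polyanskiy \cite{MP} studied domination by symmetric channels. Theorem~\ref{rays} identifies all channels whose domination of another channel, for all $f$-divergences, follows from degradation on each pair of inputs. Elangovan and Jog \cite{EJ} and Rawat et al.\ \cite{RVKS} studied the extreme points of the $(0,\delta)$-DP polytope, and \cite{RVKS} lists them for $|\cX|\le3$. Both concern a constant threshold. We know of no earlier determination of $R(d)$ for non-constant thresholds.

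Universal optimality has mainly been studied for Bayesian losses under pure DP. Ghosh, Roughgarden, and Sundararajan \cite{GRS} established it for a counting query, and Brenner and Nissim \cite{BN} ruled it out for many other queries. Fernandes et al.\ \cite{FMPD} studied metric DP and showed that, on more than two inputs, no mechanism is optimal for all losses. The recent preprint \cite{Unknown} studies the best universal ratio for decision problems under $(\epsilon,0)$-DP. The impossibility statements above need only the Fisher information as an objective. For integer data, Geng and Viswanath \cite{GV} showed that uniform noise is nearly optimal for $l^1$ and $l^2$ costs under $(0,\delta)$-DP. The mechanism in Theorem~\ref{ex}(ii) mixes uniform noises of many widths.

Random ultrametrics come from Bartal \cite{Bartal} and \cite{FRT}. Using them to transfer a solution from trees to general metrics, as in \eqref{eq:upper}, is standard. What Theorem~\ref{main} adds is the converse for each individual metric, through Lemma~\ref{alloc}. The construction of $\mu$ in Lemma~\ref{list} is the usual decomposition of an $l^1$-metric into cuts \cite{DL}. The reduction to binary words in Lemma~\ref{interval} is familiar from $L_1$ monotonicity testing \cite{BRY}.

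\section{Concluding remarks}\label{S8}
For the Fisher information and $f$-divergences, the dependence conjectured in \cite{YYH} occurs exactly when the thresholds are not an ultrametric. Its cost is the ultrametric distortion up to an absolute constant. The best constant in Theorem~\ref{main} lies between $2$ and $136$, and we have not determined it.

The results have two limits. First, $R(d)$ concerns one fixed mechanism and the worst case over all families, and our lower bounds use families in which some values are rare. The loss may be smaller for a restricted class of families, or when later respondents use a mechanism chosen from earlier responses. Second, our upper bounds do not cover every sublinear function of the columns. For example, let $|\cX|=3$ with a constant threshold $\delta\le1/2$. Consider disclosing each two-element set containing $x$ with probability $\delta$, and nothing otherwise, which is an extreme point listed in \cite{RVKS}. This mechanism is feasible and beats erasure for the objective $-\sum_y\min_xp_x(y)$. We leave the loss factor for all sublinear objectives open.

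\end{document}
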